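\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Gaussian correlation and Wills functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi$ be a standard normal vector in $\R^n$, and let $d_K$ denote the
distance from a set $K$. For origin-symmetric closed convex sets $K$ and $L$,
we prove that $\E d_{K\cap L}(\xi)^2 \leq \E d_K(\xi)^2+\E d_L(\xi)^2$. More
generally, the Gaussian Wills functional $\E \exp(-\beta\, d_K(\xi)^2/2)$ is
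supermultiplicative under intersections of such sets for $\beta>0$, and
submultiplicative for $-1\leq\beta<0$. Royen's Gaussian correlation inequality,
which is not used in the proof, is the limit $\beta\to\infty$. We also show that
Royen's inequality remains true in geometric mean when both sets are translated
by the same isotropic Gaussian vector. As an application, the $i$th intrinsic
volume of the convex hull of finitely many compact convex sets containing the
origin is maximised, up to the factor $e^2(i+1)^{3/2}$, by placing the sets in
orthogonal subspaces. For $i\geq2$, this factor cannot be replaced by $1$, even
for symmetric sets.
\end{abstract}

\maketitle

\section{Context and motivation}

Let $K_1,\dots,K_m$ be compact convex sets in $\R^n$, each containing the
origin, and let
\[
C=\conv(K_1\cup\dots\cup K_m)\,.
\]
Suppose that the sets may be rotated about the origin, using additional
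dimensions if necessary. One expects the convex hull to be the largest when they
are pairwise orthogonal. Accordingly, place $K_j$ in the $j$th factor of
$(\R^n)^m$, and denote the convex hull of these copies by $\widetilde C$. If the
$K_j$ are symmetric segments, then $\widetilde C$ is an orthogonal
cross-polytope. Throughout, \emph{symmetric} means symmetric about the origin.

We measure size by the intrinsic volumes $V_i$. They are defined by
\[
\vol(C+rB^n)=\sum_{i=0}^n r^{n-i}\kappa_{n-i}V_i(C)\,,
\]
where $\kappa_i$ is the volume of the unit ball $B^i$, and they do not depend on
the dimension of the ambient space; see Schneider \cite{Sch}. Let $\xi$ be a
standard normal vector, $\gamma$ its distribution, $h_C$ the support function
of $C$, and $C^*=\{h_C\leq1\}$ the polar set. Then
\[
V_1(C)=\sqrt{2\pi}\,\E h_C(\xi)
=\sqrt{2\pi}\int_0^\infty\bigl(1-\gamma(sC^*)\bigr)\,ds\,.
\]
Here $C^*$ is the intersection of the sets $K_j^*$, whereas $\widetilde C^*$ is
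their Cartesian product. Thus, for symmetric sets,
$V_1(C)\leq V_1(\widetilde C)$ follows from the Gaussian correlation inequality
of Royen \cite{R14} (see also \cite{LM17}), which states that
\begin{equation}\label{gci}
\gamma(K\cap L)\geq\gamma(K)\,\gamma(L)
\end{equation}
for all symmetric closed convex sets $K,L\subset\R^n$. For segments, one only
needs the case of slabs, due to \v{S}id\'ak \cite{S67} and Khatri \cite{Kh67}.
This is how Ambrus \cite{A12} reduced the maximisation of $\E\|X\|_\infty$ over
Gaussian vectors of given total variance to orthogonal cross-polytopes. He also
pointed out that the known formulae for the higher intrinsic volumes are hard to
work with. It is natural to ask whether the reduction extends to them.

\begin{problem}\label{pr1}
Let $i\geq2$. Does $V_i(C)\leq V_i(\widetilde C)$ hold for all symmetric compact
convex sets $K_1,\dots,K_m$?
\end{problem}

The higher intrinsic volumes are encoded by the distance function
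$d_K(x)=\min_{y\in K}|x-y|$. Indeed, by a formula of Hadwiger \cite{H75}, the
Wills functional of a compact convex set $K$ is
\begin{equation}\label{wills}
\sum_{i=0}^n V_i(K)=\int_{\R^n}e^{-\pi d_K(x)^2}\,dx\,.
\end{equation}
For a non-empty closed convex set $K$ and $\beta\geq-1$, we consider the
\emph{Gaussian Wills functional}
\[
W_\beta(K)=\E e^{-\beta\, d_K(\xi)^2/2}\,.
\]
It tends to $\gamma(K)$ as $\beta\to\infty$. At the other end of the range,
$s\mapsto W_{-1}(sC^*)$ is close to a generating function of the intrinsic
volumes of $C$, see \eqref{sandwich} below. Hence the following question is a
counterpart of Problem~\ref{pr1}.

\begin{problem}\label{pr2}
Does the correlation inequality \eqref{gci} extend from $\gamma$ to $W_\beta$?
\end{problem}

\noindent
One cannot simply apply the functional form of \eqref{gci}, because
$d_{K\cap L}^2$ is not bounded by $d_K^2+d_L^2$. For two strips crossing at a
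small angle, the ratio of these functions can be arbitrarily large.

Our main result answers Problem~\ref{pr2} in the whole range of $\beta$.

\begin{theorem}\label{th1}
Let $K,L\subset\R^n$ be non-empty symmetric closed convex sets. Then
\begin{align}
\E d_{K\cap L}(\xi)^2&\leq\E d_K(\xi)^2+\E d_L(\xi)^2\,;\label{mean}\\
W_\beta(K\cap L)&\geq W_\beta(K)\,W_\beta(L)\quad\textrm{for }\beta>0\,;
\label{pos}\\
W_\beta(K\cap L)&\leq W_\beta(K)\,W_\beta(L)\quad\textrm{for }-1\leq\beta<0\,.
\label{neg}
\end{align}
If $K$ and $L$ have non-empty interiors, then equality holds in \eqref{mean}, in
\eqref{pos}, or in \eqref{neg} with $\beta>-1$, if and only if $K^*$ and $L^*$
lie in orthogonal subspaces. For $\beta=-1$, inequality \eqref{neg} holds for
any two intersecting closed convex sets, symmetric or not.
\end{theorem}

Letting $\beta\to\infty$ in \eqref{pos}, we recover \eqref{gci}. For linear
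subspaces, \eqref{mean} is the subadditivity of the codimension; this also shows
that the assumption on the interiors is needed in the equality case.

Inequality \eqref{gci} fails in general if the common centre of $K$ and $L$ is
moved away from the origin. The next result shows that it remains true on
average. Let $\eta$ be an independent copy of $\xi$, and fix $\sigma>0$. For
$F:\R^n\to[0,1]$, put $\overline F(x)=\E F(x+\xi)$, and
\[
N_p(F)=\bigl(\E\overline F(\sigma\eta)^p\bigr)^{1/p}\quad(p\neq0),\qquad
N_0(F)=\exp\E\log\overline F(\sigma\eta)\,.
\]

\begin{theorem}\label{th2}
Let $p\in\R$. The inequality $N_p(FG)\geq N_p(F)N_p(G)$ holds for all even,
upper semicontinuous, log-concave functions $F,G:\R^n\to[0,1]$ if and only if
$p\geq-1/\sigma^2$. In particular, for symmetric closed convex sets $K$ and $L$,
\begin{equation}\label{quenched}
\E\log\gamma\bigl((K\cap L)+\sigma\eta\bigr)\geq
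\E\log\gamma(K+\sigma\eta)+\E\log\gamma(L+\sigma\eta)\,.
\end{equation}
\end{theorem}

When $p$ is a positive integer, $N_p(F)^p$ is a Gaussian integral over
$\R^{n(p+1)}$, and the inequality follows from Royen's theorem. This reduction
is not available for the other exponents.

Both theorems are derived from a pointwise inequality which involves no
symmetry. Let $\CC$ be the class of lower semicontinuous convex functions
$\R^n\to[0,\infty]$. For $\la>0$, $t>0$ and $p\neq0$, introduce the operators
\begin{align*}
Q_\la f(x)&=\inf_y\Bigl\{f(y)+\frac{|x-y|^2}{2\la}\Bigr\},&
Q_{-\la}f(y)&=\sup_x\Bigl\{f(x)-\frac{|x-y|^2}{2\la}\Bigr\},\\
R_{p,t}f(x)&=-\frac1p\log\E e^{-pf(x+\sqrt t\,\xi)},&
R_{0,t}f(x)&=\E f(x+\sqrt t\,\xi)\,,
\end{align*}
and let $Q_0$ and $R_{p,0}$ be the identity.

\begin{theorem}\label{th3}
Let $\la_0\geq0$, $p_1,\dots,p_r\in\R$ and $t_1,\dots,t_r>0$, and assume that
$\la_k=\la_0+p_1t_1+\dots+p_kt_k$ is non-negative for every $k\leq r$. Put
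\[
\Phi=R_{p_r,t_r}\cdots R_{p_1,t_1}Q_{\la_0}\quad\textrm{and}\quad
U=Q_{-\la_r}\Phi\,.
\]
Then for all $f,g\in\CC$ we have $Uf\in\CC$, $\Phi f=Q_{\la_r}Uf$, and
\begin{equation}\label{subadd}
U(f+g)\leq Uf+Ug\quad\textrm{on }\R^n.
\end{equation}
Consequently,
\begin{equation}\label{origin}
\Phi(f+g)(0)\leq\Phi f(0)+\Phi g(0)
\end{equation}
whenever $\Phi f$ and $\Phi g$ are minimal at the origin, and in particular when
$f$ and $g$ are even. If $\la_r=0$, then \eqref{origin} holds for all
$f,g\in\CC$.
\end{theorem}

For $\Phi=R_{1,1}$, inequality \eqref{origin} is the correlation inequality for
log-concave functions whose Gaussian barycentres are at the origin. This was
proved by Nakamura and Tsuji \cite{NT25}, who also found the equality cases of
\eqref{gci}. Their work, like E.~Milman's proof \cite{Mi25} of \eqref{gci},
rests on an inverse Brascamp--Lieb inequality. Other refinements of \eqref{gci}
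involve the Gaussian measure of the Minkowski sum $K+L$, see
\cite{T17,ACS24,MNT25}. We are not aware of an earlier proof of \eqref{mean},
of \eqref{pos}, or of \eqref{quenched}.

Our argument uses none of these results. It relies on Pr\'ekopa's theorem and
on the maximum principle for the equation
\begin{equation}\label{pde}
\partial_tu=\frac12\tr\bigl(\nabla^2u\,(I+\la(t)\nabla^2u)^{-1}\bigr)\,,
\end{equation}
which governs $Uf$. The transformation leading to \eqref{pde} is known in other
contexts. In physics, it turns Polchinski's renormalisation equation into that
of Wetterich \cite{W93}, and El Alaoui, Montanari and Sellke \cite{EMS21}
applied it to the Parisi equation. For $\la(t)=t$, equation \eqref{pde} is the
Bellman equation of the martingale formula for relative entropy used by Eldan
and Mikulincer \cite{EM20}. What we add is the observation that the sum of two
convex solutions of \eqref{pde} is a supersolution.

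We now return to Problem~\ref{pr1}. Its answer is negative, but the case
$\beta=-1$ of Theorem~\ref{th1} shows that the inequality cannot fail by much.

\begin{theorem}\label{th4}
Let $K_1,\dots,K_m\subset\R^n$ be compact convex sets containing the origin.
Then for every $i\geq1$,
\begin{equation}\label{vibound}
V_i(C)\leq e^2(i+1)^{3/2}\,V_i(\widetilde C)\,.
\end{equation}
On the other hand, for every $i\geq2$ there exist a symmetric polytope $K_1$ and
a symmetric segment $K_2$ in $\R^{i+1}$ for which $V_i(C)>V_i(\widetilde C)$.
\end{theorem}

Thus, the orthogonal position maximises $V_i^{1/i}$ up to a factor
$1+O(i^{-1}\log(i+1))$, uniformly in $m$ and $n$.

For cones, Theorem~\ref{th3} yields a sharp statement. If $D$ is a polyhedral
cone, its $k$th conic intrinsic volume $\nu_k(D)$ is the probability that the
point of $D$ nearest to $\xi$ lies in the relative interior of a $k$-dimensional
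face.

\begin{cor}\label{cor1}
Let $v_1,\dots,v_m\in\R^n$ be unit vectors such that
$\langle v_j,e\rangle\geq1/\sqrt m$ for some unit vector $e$ and all $j$. For
$s\in\R$, let $P=\{x:\langle v_j,x\rangle\leq s\textrm{ for all }j\}$, and let
$O=(-\infty,s]^m\subset\R^m$. Then $W_\beta(P)\geq W_\beta(O)$ for $\beta>0$,
and $W_\beta(P)\leq W_\beta(O)$ for $-1<\beta<0$. In particular, the cone $D$
generated by $v_1,\dots,v_m$ satisfies
\[
\sum_k\nu_k(D)\,z^k\leq\Bigl(\frac{1+z}2\Bigr)^m\quad\textrm{for }z\geq1,
\]
and the reverse inequality for $0<z\leq1$. Equality holds for orthonormal
vectors.
\end{cor}

\noindent
The limit $\beta\to\infty$ gives the stochastic domination theorem with which
Mulgund \cite{Mu26} settled the weak simplex conjecture.

\section{Proofs}

The source of the subadditivity is a special case of Rotfel'd's trace
inequality \cite{Ro69}. For $\la\geq0$ and a positive semidefinite matrix $A$,
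put
\[
H_\la(A)=\tr\bigl(A(I+\la A)^{-1}\bigr)\,,
\]
so that $0\leq H_\la(A)\leq\tr A$. We write $\preceq$ for the positive
semidefinite order.

\begin{lemma}\label{lem1}
On positive semidefinite matrices, $H_\la$ is increasing, and
\[
H_\la(A+B)\leq H_\la(A)+H_\la(B)\,.
\]
If $\la>0$, then equality implies $BA=0$.
\end{lemma}

\begin{proof}
We may assume that $\la>0$. Since
$\la H_\la(A)=n-\tr(I+\la A)^{-1}$, the function is increasing. Let
$S=(I+\la A+\la B)^{-1}$. Then $S\preceq(I+\la A)^{-1}$ and
$S\preceq(I+\la B)^{-1}$, hence
\[
H_\la(A+B)=\tr(AS)+\tr(BS)\leq H_\la(A)+H_\la(B)\,.
\]
In the case of equality, the positive semidefinite matrix
\[
Z=(I+\la A)^{-1}-S=\la SB(I+\la A)^{-1}
\]
satisfies $\tr(ZA)=0$. Thus $ZA=0$, which gives $BA=0$.
\end{proof}

Next, we recall some convex analysis. For $a>0$, let $\CC_a$ consist of the
finite functions $f\in\CC$ for which $|x|^2/(2a)-f(x)$ is convex. Their
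gradients are Lipschitz with constant $1/a$. A function $f\in\CC$, not
identically infinite, belongs to $\CC_a$ if and only if its Legendre transform
minus $a|\cdot|^2/2$ is convex \cite[Proposition 12.60]{RW}. For $\la\geq0$, the
operator $Q_\la$ adds $\la|\cdot|^2/2$ to the Legendre transform, and it
preserves the infimum. Therefore $Q_af\in\CC_a$ for every such $f$, and
\begin{equation}\label{bij}
Q_\la:\CC_a\to\CC_{a+\la}\ \textrm{ is a bijection with inverse }Q_{-\la}\,.
\end{equation}
To identify the inverse, note that $Q_\la u(x)\leq u(y)+|x-y|^2/(2\la)$, with
equality for $x=y+\la\nabla u(y)$.

We shall also use that if $\chi(x,z)$ is jointly convex, then for every real $p$
\begin{equation}\label{prekopa}
x\mapsto-\frac1p\log\E e^{-p\chi(x,\xi)}\quad\textrm{is convex.}
\end{equation}
For $p>0$ this is Pr\'ekopa's theorem \cite{P73} that marginals of log-concave
functions are log-concave, and for $p<0$ it is H\"older's inequality. For $p=0$,
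the expression is understood as $\E\chi(x,\xi)$.

\begin{lemma}\label{lem2}
If $\phi\in\CC_a$, $t>0$ and $b=a+pt>0$, then $R_{p,t}\phi\in\CC_b$.
\end{lemma}

\begin{proof}
Write $\phi(x)=|x|^2/(2a)-\chi(x)$, where $\chi$ is convex. As $\chi$ has an
affine minorant and $b>0$, the function $R_{p,t}\phi$ is finite. It is
non-negative, and it is convex by \eqref{prekopa}. The identity
\[
\frac{p|z|^2}{2a}+\frac{|z-x|^2}{2t}
=\frac b{2at}\Bigl|z-\frac ab\,x\Bigr|^2+\frac{p|x|^2}{2b}
\]
leads to
\begin{equation}\label{square}
R_{p,t}\phi(x)=\frac{|x|^2}{2b}-(R_{-p,\,at/b}\,\chi)\Bigl(\frac ab\,x\Bigr)+c\,,
\end{equation}
where $c$ does not depend on $x$; for $p=0$, \eqref{square} is immediate. The
function $R_{-p,\,at/b}\,\chi$ is convex by \eqref{prekopa}, which completes the
proof.
\end{proof}

The following comparison is the main step.

\begin{lemma}\label{lem3}
Let $\delta>0$, and assume that $\la(t)=\la(0)+pt$ is non-negative on $[0,T]$.
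For $f\in\CC_\delta$ and $0\leq t\leq T$, put
\[
u_f(t,\cdot)=Q_{-\la(t)}R_{p,t}Q_{\la(0)}f\,.
\]
Then $u_f(t,\cdot)\in\CC_\delta$. If $f,g,h\in\CC_\delta$ and $h\leq f+g$, then
$u_h\leq u_f+u_g$ on $[0,T]\times\R^n$.
\end{lemma}

\begin{proof}
Write $u=u_f$, $\la=\la(t)$ and $\phi(t,\cdot)=R_{p,t}Q_{\la(0)}f$. By
\eqref{bij} and Lemma~\ref{lem2}, we have $\phi(t,\cdot)\in\CC_{\delta+\la}$,
$u(t,\cdot)\in\CC_\delta$ and $u(0,\cdot)=f$. The function $e^{-p\phi}$ (or
$\phi$ itself, if $p=0$) solves the heat equation. Hence $\phi$ is smooth for
$0<t\leq T$, and
\begin{equation}\label{hj}
\partial_t\phi=\frac12\Delta\phi-\frac p2\,|\nabla\phi|^2\,.
\end{equation}

First, we derive \eqref{pde}. The map
\begin{equation}\label{change}
x\mapsto y=x-\la\nabla\phi(t,x)
\end{equation}
is the gradient of a function whose Hessian is at least
$\delta(\delta+\la)^{-1}I$. Thus it is a bijection of $\R^n$, and its inverse
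$x=x(t,y)$ is smooth for $t>0$. If $\la>0$, then $x(t,y)$ is the maximiser in
the definition of $Q_{-\la}$. Therefore, with $z=\nabla\phi(t,x(t,y))$,
\begin{equation}\label{uform}
u(t,y)=\phi(t,y+\la z)-\frac\la2\,|z|^2\,,
\end{equation}
and this holds for $\la=0$ as well. The gradient of the right hand side with
respect to $z$ is $\la(\nabla\phi(t,x)-z)=0$. So $z$ may be treated as a
constant when we differentiate \eqref{uform} once. Using \eqref{hj} and
$\la'=p$, we obtain
\[
\nabla u(t,y)=\nabla\phi(t,x),\qquad
\partial_tu(t,y)=\partial_t\phi(t,x)+\frac p2\,|z|^2=\frac12\Delta\phi(t,x)\,.
\]
Since $x=y+\la\nabla u(t,y)$, differentiating the first identity gives
\begin{equation}\label{hess}
\nabla^2u(t,y)=\nabla^2\phi(t,x)\,\bigl(I+\la\nabla^2u(t,y)\bigr)\,.
\end{equation}
It follows that $\partial_tu=\frac12H_\la(\nabla^2u)$, which is \eqref{pde}.

Next, we consider the initial values. As $t\to0$, the convex functions
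$\phi(t,\cdot)$ tend pointwise to the differentiable function $\phi(0,\cdot)$.
Hence they converge locally uniformly, together with their gradients. For fixed
$y$, the Lipschitz bound on $\nabla\phi$ yields
\[
|x(t,y)-y|\leq\frac{\la(\delta+\la)}\delta\,|\nabla\phi(t,y)|\,.
\]
Thus $x(t,y)$ stays bounded, and it tends to $x(0,y)$, because \eqref{change} is
injective. By \eqref{uform}, $u(t,y)\to f(y)$. Moreover,
$0\preceq\nabla^2u\preceq I/\delta$, so \eqref{pde} implies that
\begin{equation}\label{bounds}
0\leq u(t,y)-f(y)\leq\frac{nt}{2\delta}\,.
\end{equation}

Finally, let $w=u_h-u_f-u_g$. By \eqref{bounds}, $w$ is continuous and bounded
from above on $[0,T]\times\R^n$, and $w(0,\cdot)\leq0$. Assume that $w$ takes a
positive value. Then for small $\eps>0$, the function
\[
w(t,y)-\eps\Bigl(\frac{|y|^2}2+nt\Bigr)
\]
attains a positive maximum at a point with $0<t\leq T$. At this point,
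\[
\partial_tw\geq\eps n\quad\textrm{and}\quad
\nabla^2u_h\preceq\nabla^2u_f+\nabla^2u_g+\eps I\,.
\]
However, \eqref{pde} and Lemma~\ref{lem1} show that
\[
2\,\partial_tw=H_\la(\nabla^2u_h)-H_\la(\nabla^2u_f)-H_\la(\nabla^2u_g)
\leq H_\la(\eps I)\leq\eps n\,,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By \eqref{bij} and Lemma~\ref{lem2}, the restriction of $U$ to $\CC_\delta$ is
the composition of the maps
\[
Q_{-\la_k}R_{p_k,t_k}Q_{\la_{k-1}}:\CC_\delta\to\CC_\delta,\qquad k=1,\dots,r,
\]
and $\Phi=Q_{\la_r}U$ on $\CC_\delta$. Applying Lemma~\ref{lem3} $r$ times, we
see that $Uh\leq Uf+Ug$ whenever $f,g,h\in\CC_\delta$ and $h\leq f+g$.

The general case follows by approximation. All our operators preserve the order,
and they commute with increasing limits of non-negative lower semicontinuous
functions. For $R_{p,t}$, this is bounded or monotone convergence, and for
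$Q_{-\la}$ it is an exchange of suprema. For $Q_\la$, assume that
$f_l\uparrow f$ and $Q_\la f_l(x)\leq c<\infty$ for all $l$. The sets
$\{y:f_l(y)+|x-y|^2/(2\la)\leq c\}$ are non-empty, compact and nested. They have
a common point, and so $Q_\la f(x)\leq c$.

Let now $f,g\in\CC$; we may assume that neither is identically infinite. The
functions $f_\delta=Q_{2\delta}f$, $g_\delta=Q_{2\delta}g$ and
$f_\delta+g_\delta$ belong to $\CC_\delta$, and they increase to $f$, $g$ and
$f+g$ as $\delta\downarrow0$. Passing to the limit, we obtain \eqref{subadd},
the identity $\Phi f=Q_{\la_r}Uf$, and the fact that $Uf$ and $\Phi f$ belong
to $\CC$.

Since $\Phi(f+g)\leq U(f+g)$, inequality \eqref{origin} follows from
\eqref{subadd} as soon as $Uf(0)=\Phi f(0)$ and $Ug(0)=\Phi g(0)$. These
identities are trivial if $\la_r=0$. Let $\la_r>0$, and assume that $\Phi f$ is
minimal at the origin. We may suppose that $\Phi f(0)$ is finite. Then for some
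$y$,
\[
\Phi f(0)=Uf(y)+\frac{|y|^2}{2\la_r}\geq\Phi f(y)+\frac{|y|^2}{2\la_r}
\geq\Phi f(0)+\frac{|y|^2}{2\la_r}\,.
\]
Thus $y=0$ and $Uf(0)=\Phi f(0)$; the same applies to $g$. If $f$ is even, then
$\Phi f$ is even and convex, so it is minimal at the origin.
\end{proof}

The equality cases require one more observation.

\begin{lemma}\label{lem4}
Let $\chi$ be an even convex function with $0\leq\chi(x)\leq|x|^2/2$, and let
$t>0$ and $pt>-1$. If $\theta$ is a unit vector such that
$\chi(s\theta)\to\infty$ as $s\to\infty$, then
$\partial_\theta^2R_{p,t}\chi(0)>0$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_1\theta+\xi'$ with $\xi'\perp\theta$, and let
\[
\rho(s)=-\frac1p\log\E e^{-p\chi(s\theta+\sqrt t\,\xi')}\,.
\]
This function is finite, even, and convex by \eqref{prekopa}. For every $z$, we
have $\chi(s\theta+z)\geq2\chi(s\theta/2)-\chi(z)\to\infty$, so
$\rho(s)\to\infty$ by bounded convergence or Fatou's lemma. Put
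$\omega(q)=(1-e^{-pq})/p$, or $\omega(q)=q$ if $p=0$. Then $\omega'>0$, and
\[
\omega\bigl(R_{p,t}\chi(s\theta)\bigr)
=\E\omega\bigl(\rho(s+\sqrt t\,\xi_1)\bigr)\,.
\]
We differentiate twice at $s=0$, where the gradient of the even function
$R_{p,t}\chi$ vanishes. On the right hand side, the derivatives are put on the
Gaussian density. As $\E(\xi_1^2-1)=0$, this leads to
\[
t\,\omega'\bigl(R_{p,t}\chi(0)\bigr)\,\partial_\theta^2R_{p,t}\chi(0)
=\E(\xi_1^2-1)\bigl[\omega(\rho(\sqrt t\,\xi_1))-\omega(\rho(\sqrt t))\bigr]\,.
\]
The integrand is non-negative, and it is positive when $|\xi_1|$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $\iota_K$ be the function which equals $0$ on $K$ and $\infty$ elsewhere.
Then $\iota_K+\iota_L=\iota_{K\cap L}$ and $Q_1\iota_K=d_K^2/2$. Apply
Theorem~\ref{th3} with $\Phi=R_{\beta,1}Q_1$, so that $\la_0=1$ and
$\la_1=1+\beta\geq0$. We have
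\begin{equation}\label{phiw}
\Phi\iota_K(0)=-\frac1\beta\log W_\beta(K)\quad(\beta\neq0),\qquad
\Phi\iota_K(0)=\frac12\,\E d_K(\xi)^2\quad(\beta=0).
\end{equation}
Thus \eqref{origin} gives \eqref{mean}, \eqref{pos} and \eqref{neg}. If
$\beta=-1$, then $\la_1=0$, and no symmetry is needed.

If $K^*\subset E$ and $L^*\subset E^\perp$ for a subspace $E$, then $K$ and $L$
are cylinders over subsets of $E$ and $E^\perp$, respectively. In this case
$d_{K\cap L}^2=d_K^2+d_L^2$, and $d_K(\xi)$ and $d_L(\xi)$ are independent, so
equality holds.

Conversely, let $\beta>-1$, where $\beta=0$ corresponds to \eqref{mean}. Assume
that equality holds, and that $K$ and $L$ have non-empty interiors. By symmetry,
the origin is an interior point of $K$, $L$ and $K\cap L$. Let $M$ be any of
these three sets, and put $\la(t)=1+\beta t$,
\[
\phi_M(t,\cdot)=R_{\beta,t}(d_M^2/2),\qquad
u_M(t,\cdot)=Q_{-\la(t)}\phi_M(t,\cdot)\,.
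\]
Write $\la=\la(1)$ and $S_M=\nabla^2\phi_M(1,0)$. We apply Lemma~\ref{lem4}
twice. If $\theta$ is not orthogonal to $M^*$, then $d_M(s\theta)\to\infty$, and
so $\langle S_M\theta,\theta\rangle>0$. Hence the range of $S_M$ contains $M^*$.
On the other hand, the function
\[
\chi(x)=\frac{|x|^2-d_M(x)^2}2
=\max_{z\in M}\Bigl\{\langle z,x\rangle-\frac{|z|^2}2\Bigr\}
\]
tends to infinity in every direction, and $-\beta/\la>-1$. Therefore the Hessian
of $R_{-\beta,1/\la}\,\chi$ at the origin is positive definite. By
\eqref{square}, so is $I-\la S_M$.

By the implicit function theorem, \eqref{change} with $\phi=\phi_M$ has a smooth
solution $x(t,y)$ near $(t,y)=(1,0)$, with $x(1,0)=0$. Since
$\phi_M(t,\cdot)\in\CC_{\la(t)}$ by Lemma~\ref{lem2}, the function maximised in
the definition of $u_M$ is concave, and $x(t,y)$ is a maximiser. The calculation
in the proof of Lemma~\ref{lem3} shows that $u_M$ is smooth near $(1,0)$, where
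it satisfies \eqref{pde} and \eqref{hess}. In particular, the matrix
\[
A_M=\nabla^2u_M(1,0)=(I-\la S_M)^{-1}S_M
\]
is positive semidefinite, and has the same range as $S_M$.

Let $w=u_{K\cap L}-u_K-u_L$. Theorem~\ref{th3} gives $w\leq0$ for $0<t\leq1$.
Since $u_M(1,0)=\phi_M(1,0)$, our assumption means that $w(1,0)=0$. Thus
$\partial_tw(1,0)\geq0$ and $A_{K\cap L}\preceq A_K+A_L$, whence
\[
H_\la(A_K)+H_\la(A_L)\leq H_\la(A_{K\cap L})\leq H_\la(A_K+A_L)\,.
\]
By Lemma~\ref{lem1}, $A_LA_K=0$. The ranges of these two matrices are therefore
orthogonal, and they contain $K^*$ and $L^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $\Phi=R_{p,\sigma^2}R_{1,1}$, so that $\la_0=0$, $\la_1=1$ and
$\la_2=1+p\sigma^2$. If $F=e^{-f}$, then $\Phi f(0)=-\log N_p(F)$. For
$p\geq-1/\sigma^2$, the required inequality is thus \eqref{origin}. The choice
$p=0$ with indicator functions gives \eqref{quenched}.

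Let now $p<-1/\sigma^2$, and $F(x)=e^{-a|x|^2/2}$. Then $\overline F(x)$ is a
positive multiple of $\exp(-a|x|^2/(2+2a))$. Hence $N_p(F)>0$ if and only if
$a<a_0$, where $a_0=1/(|p|\sigma^2-1)$. For $a=2a_0/3$, we obtain
$N_p(F^2)=0<N_p(F)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Put $b_j=j!\,V_j(C)/(2\pi)^{j/2}$, and define $\tilde b_j$ in the same way for
$\widetilde C$. For $r\geq0$, introduce the random variable
\[
\psi(r)=\max_{z\in rC}\Bigl\{\langle z,\xi\rangle-\frac{|z|^2}2\Bigr\}
=\frac{|\xi|^2-d_{rC}(\xi)^2}2\,.
\]
As in Vitale \cite{V96}, formula \eqref{wills} takes the form
$\E e^{\psi(r)}=\sum_jb_jr^j/j!$. The support function of $C^*$ is the gauge
$\|z\|_C=\inf\{r>0:z\in rC\}$. Hence, by convex duality, for $s>0$
\[
\frac{d_{sC^*}(\xi)^2}2
=\sup_z\Bigl\{\langle z,\xi\rangle-\frac{|z|^2}2-s\|z\|_C\Bigr\}
=\sup_{r\geq0}\,\{\psi(r)-sr\}\,.
\]
Since $C$ contains the origin, $\psi$ is non-decreasing, and so
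\[
e^{\psi(i/s)-i}\leq\sup_{r\geq0}e^{\psi(r)-sr}
\leq s\int_0^\infty e^{\psi(r)-sr}\,dr\,.
\]
Taking expectations and using $i!\leq e\sqrt i\,(i/e)^i$, we arrive at
\begin{equation}\label{sandwich}
\frac{b_i\,s^{-i}}{e\sqrt i}\leq W_{-1}(sC^*)\leq\sum_{j\geq0}b_j\,s^{-j}\,.
\end{equation}
The same estimates hold for $\widetilde C$. By the case $\beta=-1$ of
Theorem~\ref{th1},
\[
W_{-1}(sC^*)\leq\prod_{j=1}^mW_{-1}(sK_j^*)=W_{-1}(s\widetilde C^*)\,.
\]
Consequently, $b_i\leq e\sqrt i\,\sum_j\tilde b_j\,s^{i-j}$ for every $s>0$.

As $C$ is a linear image of $\widetilde C$, we may assume that
$\dim\widetilde C\geq i$, that is, $\tilde b_i>0$. The sequence $(\tilde b_j)$
is log-concave by a theorem of Chevet \cite{Ch76} and McMullen \cite{McM91}, and
it has no internal zeros. Thus $\tilde b_j\leq\tilde b_i\,q^{j-i}$ for all $j$,
where $q=\tilde b_i/\tilde b_{i-1}$. The choice $s=q(i+1)/i$ yields
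\[
b_i\leq e\sqrt i\;\tilde b_i\sum_{j\geq0}\Bigl(\frac i{i+1}\Bigr)^{j-i}
\leq e^2\sqrt i\,(i+1)\,\tilde b_i\,,
\]
which proves \eqref{vibound}.

For the examples, we use Tsirelson's formula \cite{Ts85}: if $\Gamma$ is a
matrix with $i$ rows and independent standard normal entries, then
\begin{equation}\label{tsirelson}
V_i(K)=\frac{(2\pi)^{i/2}}{i!\,\kappa_i}\,\E\vol_i(\Gamma K)
\end{equation}
for every compact convex set $K$. We begin with $i=2$, when the constant in
\eqref{tsirelson} is $1$. Let $e_1,\dots,e_4$ be the standard basis of $\R^4$.
For positive parameters $\tau,\delta,\eps$, set
\[
M=\conv(\pm e_2\pm\delta e_1,\ \pm\tau e_3),\quad K_1=[-e_2,e_2]+\eps M,\quad
K_2=[-e_1,e_1]\,,
\]
where the signs are independent, and let $C_\eps(v)=\conv(K_1\cup\{\pm v\})$.
Then $C=C_\eps(e_1)$, while $\widetilde C$ is congruent to $C_\eps(e_4)$. For
$\eps=0$, these are congruent squares, so it suffices to compare the derivatives
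of $V_2$ at $\eps=0$.

Let $v\in\{e_1,e_4\}$ and $w_\pm=e_2\pm v$. Almost surely, $\Gamma C_0(v)$ is a
parallelogram with side vectors $\Gamma w_\pm$; let $\theta_\pm$ be unit normals
to these. The polygon $\Gamma C_\eps(v)$ is obtained by replacing two opposite
vertices by copies of $\eps\Gamma M$, and taking the convex hull. For small
$\eps$, one endpoint of each side stays fixed, and the other moves outwards by
$\eps h_M(\Gamma^{\mathsf T}\theta_\pm)$ in the normal direction. Hence the area
increases by
\[
\eps\sum_\pm|\Gamma w_\pm|\,h_M(\Gamma^{\mathsf T}\theta_\pm)+O(\eps^2)\,.
\]
For $\eps\leq1$, the difference quotients are bounded by a constant multiple of
$\|\Gamma\|^2$, so we may take expectations. Conditionally on $\Gamma w_\pm$,
the vector $\Gamma^{\mathsf T}\theta_\pm$ is standard normal in $w_\pm^\perp$,
and $\E|\Gamma w_\pm|=\sqrt\pi$. Denoting orthogonal projection by a vertical
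bar, we obtain
\[
\frac d{d\eps}\,V_2(C_\eps(v))\Big|_{\eps=0+}
=\sqrt\pi\,\sum_\pm\E h_M(\xi|w_\pm^\perp)\,.
\]
Here $h_M(x)=\max\{|x_2|+\delta|x_1|,\tau|x_3|\}$. Let $\zeta$ be a centred
normal variable of variance $1/2$, independent of $\xi$. The derivative for
$v=e_1$ minus the derivative for $v=e_4$ equals $2\sqrt\pi J(\delta)$, where
\[
J(\delta)=\E\max\{(1+\delta)|\zeta|,\tau|\xi_3|\}
-\E\max\{|\zeta|+\delta|\xi_1|,\tau|\xi_3|\}\,.
\]
We have $J(0)=0$, and
\[
J'(0)=\E\Bigl(|\zeta|-\sqrt{2/\pi}\Bigr)\mathbf 1_{\{|\zeta|>\tau|\xi_3|\}}\,.
\]
As $\tau\to\infty$, dominated convergence shows that
\[
\tau J'(0)\to\sqrt{\frac2\pi}\;\E\Bigl(\zeta^2-\sqrt{2/\pi}\,|\zeta|\Bigr)
=\sqrt{\frac2\pi}\,\Bigl(\frac12-\frac{\sqrt2}\pi\Bigr)>0\,.
\]
Choosing $\tau$ large, then $\delta$ small, and finally $\eps$ small, we get
$V_2(C)>V_2(\widetilde C)$. Note that $K_1,K_2\subset\R^3$.

To pass from $i$ to $i+1$, let $K$ be a symmetric compact convex set, and let
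$e$ be a unit vector orthogonal to it. Take $\Gamma$ with $i+1$ rows; the vector
$y=\Gamma e$ is independent of $\Gamma K$. Contracting the direction of $y$ by
the factor $r$ shows that
\[
\frac1r\vol_{i+1}\conv(\Gamma K\cup\{\pm ry\})\to
\frac{2|y|}{i+1}\vol_i(\Gamma K|y^\perp)\quad\textrm{as }r\to\infty,
\]
and that for $r\geq1$ the left hand side is bounded by a constant multiple of
$\|\Gamma\|^{i+1}$. By \eqref{tsirelson},
$r^{-1}V_{i+1}(\conv(K\cup\{\pm re\}))$ tends to $c_iV_i(K)$, where $c_i>0$
depends only on $i$. Apply this to $C$ and to $\widetilde C$, with a new basis
vector $e$. For large $r$, replacing $K_1$ by $\conv(K_1\cup\{\pm re\})$ turns
an example for $i$ into an example for $i+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Let $\Phi=R_{\beta,1}Q_1$ and $\la=1+\beta>0$. On the real line, put
$f=\iota_{(-\infty,s]}$ and $u=Uf$. Since $f$ is non-decreasing, and $U$
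preserves the order and commutes with translations, $u$ is non-decreasing. Hence
the identity $\Phi f=Q_\la u$ shows that
\[
\Phi f(0)=u(b)+\frac{b^2}{2\la}\quad\textrm{for some }b\leq0\,.
\]
Let $f_j(x)=f(\langle v_j,x\rangle)$, so that $\iota_P=f_1+\dots+f_m$. As $v_j$
is a unit vector, $Uf_j(y)=u(\langle v_j,y\rangle)$. The point $y=b\sqrt m\,e$
satisfies $\langle v_j,y\rangle\leq b$ for every $j$. By \eqref{subadd},
\[
\Phi\iota_P(0)\leq U\iota_P(y)+\frac{|y|^2}{2\la}
\leq m\,u(b)+\frac{mb^2}{2\la}=m\,\Phi f(0)=\Phi\iota_O(0)\,.
\]
Along with \eqref{phiw}, this proves the first assertion.

For $s=0$, the set $P$ is the polar cone of $D$, and $d_P(\xi)$ is the length of
the projection of $\xi$ onto $D$. The square of this length is a mixture of
chi-squared distributions, in which $k$ degrees of freedom have weight
$\nu_k(D)$; see \cite{MT14}. Thus, with $z=(1+\beta)^{-1/2}$,
\[
W_\beta(P)=\sum_k\nu_k(D)\,z^k\quad\textrm{and}\quad
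W_\beta(O)=\Bigl(\frac{1+z}2\Bigr)^m.
\]
If the $v_j$ are orthonormal, then $P$ is a cylinder over a copy of $O$, and
equality holds.
\end{proof}

\section{Further remarks}

Already the case of slabs in Theorem~\ref{th1} is worth recording. If
$v_1,\dots,v_m$ are unit vectors, $s_j>0$, and
$K=\{x:|\langle v_j,x\rangle|\leq s_j\textrm{ for all }j\}$, then
\[
\E d_K(\xi)^2\leq\sum_{j=1}^m\E(|\xi_1|-s_j)_+^2\,,
\]
with equality if and only if the $v_j$ are orthonormal. This is a
\v{S}id\'ak-type inequality for the mean square distance. By duality,
\[
\frac{d_K(\xi)^2}2=\frac{|\xi|^2}2-\min_{a\in\R^m}
\Bigl\{\frac12\Bigl|\xi-\sum_ja_jv_j\Bigr|^2+\sum_js_j|a_j|\Bigr\}\,.
\]
So among designs with $m$ unit columns, orthogonal ones give the largest
expected decrease of the lasso objective when the response is pure noise.

Inequality \eqref{quenched} concerns the measure of randomly centred balls,
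which Dereich and Lifshits \cite{DL05} studied in connection with quantisation.
For instance, let $(X_j)$ and $(Y_j)$ be independent copies of a centred
stationary Gaussian sequence, let $s>0$, and put
\[
a_m=-\E\log\P\Bigl(\max_{1\leq j\leq m}|X_j-Y_j|\leq s\ \Big|\ Y\Bigr)\,.
\]
Write $(X_1,\dots,X_{m+l})$ as a linear image of a standard normal vector. Then
\eqref{quenched} with $\sigma=1$ gives $a_{m+l}\leq a_m+a_l$. Since $a_1$ is
finite, $a_m/m$ converges, with no mixing assumption on the sequence.

Theorem~\ref{th3} applies to the classical Wills functional too. If $K$ is a
compact convex set containing the origin, then
$Q_1h_K=(|\cdot|^2-d_K^2)/2$. By \eqref{wills}, the choice $\Phi=R_{-1,1}Q_1$
gives $\Phi h_K(0)=\log\sum_iV_i(K/\sqrt{2\pi})$. After translating and
rescaling, \eqref{origin} becomes
\[
\sum_iV_i(K+L)\leq\Bigl(\sum_iV_i(K)\Bigr)\Bigl(\sum_iV_i(L)\Bigr)
\]
for all non-empty compact convex sets $K$ and $L$.

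We have not determined the best factor in \eqref{vibound}. The comparison of
$W_{-1}(sC^*)$ and $W_{-1}(s\widetilde C^*)$ is sharp, and the polynomial factor
arises only when a single intrinsic volume is extracted by means of
\eqref{sandwich}. The examples above show no more than that the factor must
exceed $1$.

\begin{problem}\label{pr3}
Is there an absolute constant $c$ such that $V_i(C)\leq c\,V_i(\widetilde C)$
for all $i$, and for all compact convex sets $K_1,\dots,K_m$ containing the
origin?
\end{problem}

\end{document}
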